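# Undecidability of Consensus and Cluster Forming in a Rolling Horizon Jamming Game with and without Network Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rolling horizon jamming game of Nugraha, Cetinkaya, Hayakawa, Ishii and Zhu is considered. Their necessary condition and their sufficient condition for preventing consensus leave a gap, and we show that no computable criterion can close it. The weights are symmetric, the data are rational, and the defender can afford to recover every edge attacked with normal signals. If the utilities depend only on the agent states, failure of consensus is equivalent to the halting problem for every horizon length and game period. Hardness holds on one network, chosen for that horizon and period, with only the initial state varying. If the utilities also include the network effect and the horizon is one step, reaching consensus is $\Pi_2$-complete, and hence strictly harder. Here the network and the initial state are both fixed, and only the attacker's recharge rate, which is also its initial energy, varies. In this setting it is also undecidable whether the number of clusters is one or is one less than the known upper bound.

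*Key words:* Multiagent Systems, Jamming, Consensus, Cluster Forming, Network Effect, Undecidability

## 1 Introduction

Agents that coordinate over wireless links can be kept from agreeing by a jammer. Since jamming consumes energy, the operator of such a network would like to know from the parameters whether a given attacker will succeed.

Nugraha et al. [9] study this question through a repeated attack-recovery game, in which the players plan $h$ steps ahead and replan every $T$ steps. Let $r$ be the attacker's recharge rate divided by the cost of jamming one edge beyond recovery. For utilities based on the agent states, they give $r\ge\lambda$ as a necessary condition for preventing consensus, where $\lambda$ is the edge connectivity. They give $r\ge|\mathcal E|$, the number of edges, as a sufficient condition, and they bound the number of clusters. A simulation in [9, Section 5.3] illustrates the gap between the two conditions. Players with different horizons are treated in [10].

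Link-breaking adversaries in averaging dynamics are also studied in [5]. Choosing the edges whose removal slows convergence most is NP-hard [4]. Whether all products from a finite set of stochastic matrices lead to consensus is NP-hard but decidable [2].

With state-dependent switching, piecewise affine systems simulate Turing machines [6] and have undecidable stability [1]. The result closest to ours is Chazelle's proof that diffusive influence systems are Turing-complete [3]. He also observes that it is undecidable whether certain connectivity properties of their graphs hold infinitely often. His simulation uses nonsymmetric matrices and a freely designed switching rule. In our setting the matrices are symmetric, so the states always converge. The switching rule is also prescribed, since the attacker optimizes over all edge sets it can afford.

In this paper, we determine how hard it is to predict the outcome of the game. The defender is *well supplied*, as in the example of [9, Section 5.3]: it can always afford to recover all normally attacked edges. Our contributions are as follows.

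(i) Without network effect, failure of consensus always has a finite certificate, but it is undecidable for every $h$ and $T$ (Proposition 4 and Theorem 7).

(ii) With network effect and $h=T=1$, neither outcome is recursively enumerable. On a fixed network with a fixed initial state, the recharge rates that lead to consensus can encode any $\Pi_2$ set (Theorem 10).

(iii) In the latter setting, no algorithm approximates the number of clusters within a constant factor (Corollary 11).

The constructions rely on the attacker's ability to carry unspent energy forward. When states alternate in sign, attacking a few edges only speeds up averaging, so the attacker takes whole bundles of edges and saves the rest of its energy. The amount saved records which bundle was taken and determines which bundle is affordable next. As in [3], numbers are stored as ratios of decaying states, held by agents of opposite signs.

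The paper is organized in the following way. Section 2 recalls the game, and Section 3 prepares the machines to be simulated. Sections 4 and 5 treat utilities without and with network effect, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb N$ for the positive integers and $\{\cdot\}$ for the fractional part. The bracket $[\Phi]$ equals 1 if $\Phi$ holds and 0 otherwise.

## 2 Attack/Recovery Model and Rolling Horizon Game Structure

### 2.1 Dynamics, Energy Constraints and Utilities

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n$ agents, with weights $a_{ij}=a_{ji}>0$ on its edges and $\sum_j a_{ij}<1$. Orient the edges arbitrarily and put $d_e(x)=x_i-x_j$ for $e=(i,j)$. Let $L_D$ be the weighted Laplacian of an edge set $D$. If the set $F$ is disabled at time $k$, then

$$x[k+1]=W_Fx[k],\qquad W_F=I-L_{\mathcal E\setminus F},\qquad x[0]=x_0 .$$

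Put $\omega=\min_i(1-\sum_ja_{ij})$ and $\mu=2\omega\min_ea_e\le 1/2$. The spectrum of $W_F$ lies in $[2\omega-1,1]$, so

$$\|x\|^2-\|W_Fx\|^2\ \ge\ \mu\sum_{e\notin F}d_e(x)^2. \tag{1}$$

At each step the attacker jams some edges strongly, at cost $\overline\beta^{\rm A}$ each, and others normally, at cost $\beta^{\rm A}<\overline\beta^{\rm A}$ each. The defender then recovers some normally attacked edges, at cost $\beta^{\rm D}$ each. Their total spending through time $k$ is limited to $\kappa^{\rm A}+\rho^{\rm A}k$ and $\kappa^{\rm D}+\rho^{\rm D}k$, where $\kappa^{\rm A}\ge\rho^{\rm A}>0$ and $\kappa^{\rm D}\ge\rho^{\rm D}>0$. We normalize $\overline\beta^{\rm A}=1$. Throughout, the defender is well supplied, meaning $\rho^{\rm D}\ge\beta^{\rm D}|\mathcal E|$.

Let $1\le T\le h$. A zero-sum game of $h$ steps starts at every multiple of $T$. The attacker's utility is the sum over these steps of

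$$a z_k-b\,c(\mathcal G_k^{\rm D}),\qquad z_k=n\|x[k+1]\|^2-(\mathbf 1^{\rm T}x_0)^2 ,$$

where we take $a>0$ and $b\ge0$. Here $z_k$ is the sum of squared state differences over all pairs of agents, and $\mathcal G^{\rm D}_k$ is the graph after recovery. The agent-group index $c(\cdot)$ is the sum of the squared component sizes minus $n^2$. It represents the network effect.

The first $T$ steps of a subgame perfect equilibrium are applied. As in [9], an indifferent player acts on fewer edges, unless it can afford all edges in all remaining steps, in which case it acts on more. For the attacker we read "afford" as referring to strong attacks, in line with [9, Section 5]. Our hardness results hold however the remaining ties are resolved. For the upper bounds they are resolved by any computable rule.

A *cluster* is a maximal set of agents whose state differences tend to zero. *Consensus* means that there is one cluster.

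### 2.2 Equilibrium Against a Well-Supplied Defender

A *plan* is a sequence $(F_1,\dots,F_h)$ of strongly attacked sets that satisfies the attacker's energy constraint. It is *optimal* if it maximizes the utility among plans, with no normal attacks made.

**Lemma 1.** *On the equilibrium path of each game, all normally attacked edges are recovered, and the strongly attacked sets form an optimal plan. No normal attack is made at a step where the attacker has less than $|\mathcal E|$ energy, or where $d_e(x)\ne0$ for all $e$.*

**PROOF.** We show by backward induction that the value of each subgame is the best utility $V$ of a plan for the remaining steps. Note that $V$ is nondecreasing in the attacker's energy.

Let $J(F)$ be the value of attacking $F$ strongly and nothing normally, so that $V=\max_FJ(F)$. If normal attacks are added, recovering all of them holds the attacker to at most $J(F)$. Hence the value is $V$. For an equilibrium action we have $J(F)=V$, and full recovery is a best reply. The defender selects it by its tie-break.

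The attacker's tie-break removes the normal attacks, unless it can afford all edges in all remaining steps. In that case, if no $d_e(x)$ vanishes, (1) forces $F=\mathcal E$. $\square$

By the theorem of Lorenz [7], $x[k+1]=A_kx[k]$ converges if the $A_k$ are stochastic, have positive diagonals and symmetric zero patterns, and have positive entries uniformly bounded away from zero. So $x[k]$ has a limit $x^*$. By (1), an edge with $d_e(x^*)\neq0$ is active only finitely often. By Lemma 1 it is eventually attacked strongly at every step. The energy constraint then gives

$$|\{e:d_e(x^*)\ne0\}|\le\rho^{\rm A}. \tag{2}$$

In particular, the bound $\Theta_{\lfloor\rho^{\rm A}\rfloor}$ of [9, Section 6] on the number of clusters holds here for every $b$. The number $\Theta_j$ is the largest number of components obtainable by deleting $j$ edges.

## 3 Decision Problems and Counter Machines

An instance consists of the graph, $h$, $T$, and rational values of all other data. The class $\Sigma_1$ consists of the recursively enumerable sets. The class $\Pi_2$ consists of the sets $\{\nu:\forall i\,\exists j\ \Phi(\nu,i,j)\}$ with $\Phi$ decidable. The halting problem is $\Sigma_1$-complete. Neither a $\Pi_2$-complete set nor its complement is in $\Sigma_1$ [11].

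The sequence $z_k$ is computable and nonincreasing. Consensus therefore means $\forall i\,\exists k\ (z_k<1/i)$, which is a $\Pi_2$ property.

A *counter machine* has finitely many states and finitely many nonnegative integer counters $w_1,w_2,\dots$. At each move it receives a bit $\sigma$, and its state $q$, unless it is halting, tests one counter $w_{\iota(q)}$ for zero. The pair $(q,0)$ or $(q,+)$ recording the outcome is the *branch* taken. The branch and $\sigma$ determine the next state and a change of at most one in each counter. We number the branches $1,\dots,N$.

Counter machines compute all partial recursive functions [8]. We use two consequences.

**(M1)** For $S\in\Sigma_1$, some machine ignores the bits and, started with $w_1=\nu$ and its other counters zero, halts if and only if $\nu\in S$.

**(M2)** For $S\in\Pi_2$, some machine with a fixed initial configuration never halts and has the following property. If its $r$th bit is $[\nu\text{ divides }r]$, it takes branch $N$ infinitely often if and only if $\nu\in S$.

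For (M2), the machine obtains $\nu$ by counting moves up to the first bit 1. It then ignores the bits and, for $i=1,2,\dots$, searches for $j$ with $\Phi(\nu,i,j)$. After each success it visits a special state $q$ that tests a counter which is always zero. Branch $N$ is $(q,0)$.

The next lemma puts a machine in the form "find the largest coordinate and add a vector". This is essentially the Waterfall Model [12], whose universality is known. We include the short encoding that we need.

**Lemma 2.** *Each configuration can be assigned a vector $\ell\in\mathbb Z^N$ with the following properties. In a halting state, all coordinates are at most 1. Otherwise the largest coordinate is unique, equals 4 or 5, and is indexed by the branch $j$ about to be taken. The move adds to $\ell$ a vector $M^{j,\sigma}\in\{-6,\dots,6\}^N$ that depends only on $j$ and $\sigma$.*

**PROOF.** In state $q'$, put $\ell_{(q,+)}=4[q=q']$ and $\ell_{(q,0)}=4[q=q']+1-2w_{\iota(q)}$. Coordinates with $q\ne q'$ are at most 1. For $q=q'$, the second expression is 5 if the tested counter is zero and at most 3 otherwise. The changes in the brackets and the counters depend only on $j$ and $\sigma$. $\square$

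## 4 Consensus Analysis Without Network Effect

In this section $b=0$. An optimal plan thus maximizes $\sum_{\alpha=1}^h\|x_\alpha\|^2$, where $x_\alpha$ is the state after step $\alpha$ of the game.

### 4.1 A Certificate for not Reaching Consensus

**Lemma 3.** *Let $\bar x$ be a nonconstant vector, $K=\{e:d_e(\bar x)\ne0\}$ and $\gamma=\min_{e\in K}|d_e(\bar x)|$. Suppose that $|K|\le\rho^{\rm A}$ and that a game starts at $x=\bar x+y$ with $16h\|y\|^2<\mu\gamma^2$. Then consensus is not reached.*

**PROOF.** If $F\supseteq K$, then $W_F\bar x=\bar x$. Such a step preserves $\bar x^{\rm T}y$ and does not increase $\|y\|$. The feasible plan $(K,\dots,K)$ therefore has total loss $\sum_\alpha(\|x\|^2-\|x_\alpha\|^2)\le h\|y\|^2$.

Suppose a plan leaves an edge of $K$ active. At the first such step, the difference on that edge is at least $\gamma/2$ in absolute value. By (1), the loss is at least $\mu\gamma^2/4>h\|y\|^2$.

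So every optimal plan attacks all of $K$ at every step, and the hypothesis holds again at the next game. The differences on $K$ stay at least $\gamma/2$ forever. $\square$

**Proposition 4.** *For $b=0$ and a well-supplied defender, failure of consensus is a $\Sigma_1$ property.*

**PROOF.** If consensus fails, then by (2) Lemma 3 applies with $\bar x=x^*$ at all late games. It then also applies with a nearby rational vector that has the same pattern of equal entries. It suffices to search over all games and all rational $\bar x$. $\square$

### 4.2 Networks with All-or-Nothing Attacks

A *block network* is specified by the following data, which depend on a small rational $\epsilon>0$. We put $\theta=1-\epsilon$.

- There is a finite set $\mathcal I$ of *blocks*, each with a *price* $\pi_i\in\mathbb N$ and a *rate* $\delta_i\in\mathbb N$. There is also an extra symbol $\mathrm O$, the *ground*.
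- There are *links* $i\to j$ with $i\in\mathcal I$ and $j\in\mathcal I\cup\{\mathrm O\}$, forming no directed cycle.
- Each link has a *strength* $\eta_{ij}=g_{ij}\epsilon+O(\epsilon^2)$, a rational polynomial in $\epsilon$ with $g_{ij}>0$.

We require that

$$\text{the sum of }g\text{ over the links entering or leaving }i\text{ is less than }\delta_i\qquad(i\in\mathcal I). \tag{3}$$

Let $B$ be an integer larger than $2h$ times the number of links. Put $r_i=B\pi_i-2o_i$, where $o_i$ is the number of links leaving $i$. Fix an even $m>4\max r_i$. The agents are the pairs $(i,v)$ with $i\in\mathcal I\cup\{\mathrm O\}$ and $v\in\mathbb Z_m$. There are two kinds of edges.

- A link $i\to j$ joins each $(i,v)$ to $(j,v)$ and $(j,v+1)$, with weight $\eta_{ij}/2$.
- The *core* of a block $i$ joins each $(i,v)$ to $(i,v+1),(i,v+3),\dots,(i,v+2r_i-1)$. Its edges have weight $(1+\theta^{\delta_i}-\eta_i)/(4r_i)$, where $\eta_i$ is the total strength of the links at $i$.

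Each core is connected, bipartite and $2r_i$-regular. The weights at an agent of block $i$ sum to $(1+\theta^{\delta_i}+\eta_i)/2$, which is below 1 for small $\epsilon$ by (3).

The *bundle* $\mathcal E_i$ consists of the core of $i$ and the links leaving $i$. The bundles partition $\mathcal E$, and $|\mathcal E_i|=Q\pi_i$ with $Q=mB$. To *buy* $i$ is to attack $\mathcal E_i$ strongly. A plan is *clean* if each of its sets is a union of bundles.

Let $f_i$ have entry $(-1)^v$ at $(i,v)$ and zero elsewhere. Across a link, each agent has two neighbors of opposite parity. Hence, when the set $J$ of blocks is bought, $f_i$ is an eigenvector with eigenvalue

$$1-\sum_{j\to i,\ j\notin J}\eta_{ji}\quad(i\in J),\qquad\quad -\theta^{\delta_i}+\sum_{j\to i,\ j\in J}\eta_{ji}\quad(i\notin J). \tag{4}$$

For a state $\sum_{i\in\mathcal I}u_if_i$, we call $|u_i|$ the *amplitude* of $i$ and put $u_{\rm O}=0$. The state is *admissible* if every block has positive amplitude and $|u_i|\ge2|u_j|$ for every link $i\to j$.

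**Lemma 5.** *For all sufficiently small $\epsilon$, the following holds. Suppose that a game starts in an admissible state, and that $\rho^{\rm A}$ and the attacker's available energy are multiples of $Q$. Then every optimal plan is clean, and no normal attack is made.*

**PROOF.** All implied constants below are independent of $\epsilon$, the state and the plan.

Take a plan $(F_\alpha)$ that is not clean. Let $J_\alpha$ be the set of blocks whose whole core lies in $F_\alpha$, and put $\hat F_\alpha=\bigcup_{i\in J_\alpha}\mathcal E_i$. This adds fewer than $Q$ edges over the whole game. The new cumulative costs and the cumulative budgets are multiples of $Q$, so $(\hat F_\alpha)$ is feasible. We show that it is strictly better.

Call $i$ *dirty* if the two plans differ on $\mathcal E_i$. Suppose $i$ is not dirty and receives no link from a dirty block. Then $f_i$ is an eigenvector at every step of both plans, with the same eigenvalues. Since the matrices are symmetric, its component stays orthogonal to the rest and contributes equally to both utilities. We delete all such components and scale so that the largest amplitude of a dirty block is 1. All remaining amplitudes are then at most 1.

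Let $x_\alpha$ and $\hat x_\alpha$ be the two trajectories, and let $y_\alpha$ be the trajectory of the clean plan at $\epsilon=0$. At step $\alpha$, the latter keeps the signs of the blocks in $J_\alpha$ and reverses the others. By (4), the clean plan loses $O(\epsilon)$ in squared norm.

Let $\zeta$ be the largest amplitude of a block whose core is attacked only in part at some step, with $\zeta=0$ if there is none. At $\epsilon=0$ the blocks are decoupled. At the first partial attack on core $i$, an agent with $k$ active core edges has its state multiplied by $1-k/r_i$. Since the core is connected, some agent has $0<k<2r_i$. The squared norm therefore drops by at least $u_i^2/r_i$.

For positive $\epsilon$, the original plan thus loses at least $\zeta^2/\max r_i-O(\epsilon)$. It is worse than the clean plan unless $\zeta=O(\sqrt\epsilon)$, which we now assume. Then $x_\alpha=y_\alpha+O(\sqrt\epsilon)$.

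Let $W_F^0$ be $W_F$ at $\epsilon=0$, and let $a'_e$ be the derivative of $a_e$ there. For bounded $x$,

$$\|W_Fx\|^2=\|W^0_Fx\|^2-2\epsilon\sum_{e\notin F}a_e'\,d_e(x)\,d_e(W^0_Fx)+O(\epsilon^2).$$

We have $\|W_F^0x\|\le\|x\|$, with equality along the clean plan. So the decrease of the squared norm at step $\alpha$ under the original plan exceeds that under the clean plan by at least

$$2\epsilon\Big(\sum_{e\in\hat F_\alpha\setminus F_\alpha}-\sum_{e\in F_\alpha\setminus\hat F_\alpha}\Big)a'_e\,d_e(y_{\alpha-1})\,d_e(y_\alpha)-O(\epsilon^{3/2}). \tag{5}$$

Core edges in these sums belong to partly attacked cores, and each gives a term $O(\zeta^2)=O(\epsilon)$.

Now let $e$ be an edge of a link $i\to j$ that occurs in the sums. Then $a_e'=g_{ij}/2$. By admissibility, $d_e(y_{\alpha-1})d_e(y_\alpha)$ has absolute value at least $u_i^2/4$, and it is positive exactly when $i\in J_\alpha$. That is the case in the first sum and not in the second. So every such edge contributes at least $\epsilon g_{ij}u_i^2/4$ to (5).

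The dirty block of amplitude 1 has no partly attacked core, because $\zeta<1$. One of its link edges therefore occurs at some step. Summing (5), the clean plan is better by at least $\epsilon\min g_{ij}/4-O(\epsilon^{3/2})>0$.

Finally, amplitudes change by a factor $1-O(\epsilon)$ along a clean plan, so no $d_e$ vanishes. Lemma 1 excludes normal attacks. $\square$

### 4.3 A Network in the Gap Between the Necessary and the Sufficient Condition

Fix $h$, $T$ and a machine from (M1), and write $M^j$ for $M^{j,\sigma}$. Let $\Lambda$ be a large multiple of $T$, and put

$$H=T\lfloor h/T\rfloor,\quad H'=T\lceil h/T\rceil,\quad \Delta=N+1,\quad\delta=\Lambda\Delta,$$

$$\delta_+=\delta-(N+2)\Delta,\quad \delta_-=(1-1/H')(\delta+2),\quad R=4H'\Delta(\delta+1).$$

The blocks have prices $\pi_i=R+\tau_i$ and rates $\delta_i$ as follows.

| Block | $\tau_i$ | $\delta_i$ |
|---|---|---|
| pacemaker $\mathrm P$ | $\Delta$ | $H'\delta_+$ |
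| controls $\mathrm C_j$, $1\le j\le N+1$ | $j-(H-1)\Delta$ | $\delta-j\Delta$ |
| registers $\mathrm X_j$, $1\le j\le N$ | $-j-(\Lambda-H-1)\Delta$ | $\delta+1$ |
| output $\mathrm Z$ | $-(H'-1)\Delta$ | $\delta+2$ |

The registers will store $\ell$, and the controls will update it. The pacemaker takes up all but one step of the horizon, so the attacker has at most one real choice per game.

There are links of strength $\epsilon$ from $\mathrm P$, $\mathrm Z$ and $\mathrm C_1$ to the ground. There is also a link $\mathrm C_j\to\mathrm X_i$ for all $j$ and $i$, with strength

$$\eta_{ji}=\theta^{\delta+1}(1-\theta^{g_{ji}}),\qquad g_{ji}=\Lambda+[i=j]-M^j_i\qquad(j\le N),$$

$$\eta_{N+1,i}=1-\theta^{\delta}-\sum_{j\le N}\eta_{ji}.$$

The graph is connected. As $\Lambda\to\infty$, every $g_{ji}$, including $g_{N+1,i}$, equals $\Lambda+O(1)$. The sum in (3) is $N\Lambda+O(1)$ at a control and $\delta$ at a register. We can therefore fix $\Lambda>2H'$ so that all $g_{ji}$ are positive, (3) holds, and $\delta_-<\delta_+$. We then fix $\epsilon$ so that Lemma 5 holds and the second expression in (4) is always negative.

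Set

$$\rho^{\rm A}=QR,\qquad\kappa^{\rm A}=Q\big(R+(h-H)\Delta\big).$$

Since $\mathcal E_{\rm Z}$ disconnects the graph, $\lambda\le\rho^{\rm A}<|\mathcal E|$. We write the available energy as $Q(R+t)$ and call $t$ the *surplus*. Buying only block $i$ changes $t$ to $t-\tau_i$. A time at which $t<\Delta$ is a *slot*.

Say that a block *loses* $s$ when its amplitude is multiplied by $\theta^s$. By (4), a block other than a register loses 0 when bought and $\delta_i$ otherwise. In a step with one purchase, other than $\mathrm C_{N+1}$,

$$\mathrm X_i\text{ loses }\begin{cases}\delta&\text{if }\mathrm X_i\text{ is bought},\\ \delta+1+g_{ji}&\text{if }\mathrm C_j\text{ is bought},\\ \delta+1&\text{otherwise.}\end{cases} \tag{6}$$

In any clean step, a register that is not bought loses at least $\delta+1$.

Choose $\Gamma\ge2$ so large that $\Lambda$ clean steps shrink no amplitude by more than a factor $\Gamma$, and that $\Gamma^2\theta^{2h\delta_i}(1-\theta^{2\delta_i})>h|\mathcal I|$ for all $i$. Block $i$ *dominates* block $j$ if $|u_i|\ge\Gamma|u_j|$.

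The utility of a clean plan is proportional to the sum of squared amplitudes over steps and blocks. Block $j$ contributes between 0 and $hu_j^2$ to this sum. The choice of $\Gamma$ therefore gives the following rule.

**(D)** Let $i$ be a block other than a register. Suppose one clean plan has bought $i$ at least as often as another by every step, and more often by some step. If, at the start of the game, $i$ dominates every other block whose contribution differs, then the first plan is strictly better.

**Lemma 6.** *Suppose that a game starts in an admissible state with integer surplus $t\le\delta$, and that $\mathrm P$ dominates all other blocks. Then $\mathrm P$ alone is bought at each step before the first slot.*

*Suppose further that this slot is step $h-H+1$, with surplus $t'$.*

*(a) If $t'=j\ge1$, and $\mathrm C_j$ dominates $\mathrm C_1,\dots,\mathrm C_{j-1}$, the registers and $\mathrm Z$ at the start of the game, then $\mathrm C_j$ alone is bought at the slot.*

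*(b) If $t'=0$, then one block is bought at the slot. It maximizes $G_iu_i^2$ among the registers and $\mathrm Z$, with amplitudes taken at the slot. Here $G_{\rm Z}$ and $G_{\mathrm X_1}=\dots=G_{\mathrm X_N}=G_{\rm X}$ are positive constants.*

*In both cases $\mathrm P$ alone is bought at all later steps of the game.*

**PROOF.** Optimal plans are clean by Lemma 5. Since $|\tau_i|\le\delta$ and $R>(h+2)\delta$, the first $\alpha$ steps contain at most $\alpha$ purchases.

Let $\alpha_0=\lfloor t/\Delta\rfloor+1$. If $\alpha_0>h$, then $\mathrm P$ can be bought at every step. Otherwise every plan misses $\mathrm P$ at least once by step $\alpha_0$, and missing it only at step $\alpha_0$ is feasible. By (D), optimal plans buy $\mathrm P$ in exactly these patterns. At most one other purchase is possible, and it is not made before step $\alpha_0$.

If $\alpha_0=h-H+1$, the further purchase of a block $i$ is feasible exactly when $\tau_i+(H-1)\Delta\le t'$. This admits the registers, $\mathrm Z$, and the controls $\mathrm C_j$ with $j\le t'$. Part (a) follows from (D).

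In case (b), a purchase changes only the amplitude of the block bought, so it is strictly best made at the slot. By (4) and (6), its gain is $u_i^2$ times a positive constant that is the same for all registers. $\square$

**Theorem 7.** *Let $1\le T\le h$, $a>0$, $b=0$, and let $S\subseteq\mathbb N$ be recursively enumerable. There are a weighted graph, energy parameters with a well-supplied defender, vectors $\xi,\xi'$ and a number $\vartheta\in(0,1)$, all rational, such that for $x_0=\xi+\vartheta^\nu\xi'$,*

$$\text{consensus is prevented}\iff\nu\in S .$$

*Hence, for each $h$ and $T$, failure of consensus with $b=0$ and a well-supplied defender is $\Sigma_1$-complete.*

**PROOF.** We use the network above. Choose a rational $\chi>0$ with

$$G_{\rm X}\chi^2\theta^{-2}<G_{\rm Z}<G_{\rm X}\chi^2\theta^{-8}. \tag{7}$$

Say that time $k$ *encodes* a configuration with vector $\ell$ if the following hold.

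1. $k\equiv h\pmod T$ and $t=0$.
2. $|u_{\mathrm X_i}|=\chi\theta^{-\ell_i}|u_{\rm Z}|$ for all $i$.
3. In the list $|u_{\rm P}|,\ |u_{\mathrm C_{N+1}}|,\dots,|u_{\mathrm C_1}|,\ \max(1,\chi\theta^{-5})|u_{\rm Z}|$, each entry is at least $\Gamma^6$ times the next.

Within $\Lambda$ steps of such a time, the state is admissible and the dominance hypotheses of Lemma 6 hold. Also, if a slot occurs at a time congruent to $h$ modulo $T$, it is step $h-H+1$ of the game in which it is applied.

*Initial state.* Take $u_{\rm Z}=1$ and $u_{\mathrm X_i}=\chi\theta^{h-H-\ell_i}$, where $\ell$ belongs to the initial configuration with input $\nu$. Give the other blocks fixed rational amplitudes that satisfy item 3 with $\Gamma^7$ in place of $\Gamma^6$. By the formula in Lemma 2, $x_0=\xi+\theta^{2\nu}\xi'$ for fixed $\xi,\xi'$. The attacker buys $\mathrm P$ for $h-H$ steps, and time $h-H$ encodes the initial configuration.

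*One move.* Let $k$ encode a configuration whose next branch is $j$. By Lemma 2, Lemma 6(b) and (7), the attacker buys $\mathrm X_j$. The surplus becomes $j+(\Lambda-H-1)\Delta$, so $\mathrm P$ is bought $\Lambda-H-1$ times. Time $k+\Lambda-H\equiv h\pmod T$ is then a slot with surplus $j$, at which $\mathrm C_j$ is bought. After $H-1$ further purchases of $\mathrm P$, the surplus is zero at time $k+\Lambda$.

Over these $\Lambda$ steps, $\mathrm Z$ loses $\Lambda(\delta+2)$. By (6), $\mathrm X_i$ loses

$$\Lambda(\delta+1)-[i=j]+g_{ji}=\Lambda(\delta+2)-M_i^j .$$

So item 2 holds with $\ell+M^j$.

Each $\mathrm C_i$ loses $\Lambda\delta_{\mathrm C_i}$ or $(\Lambda-1)\delta_{\mathrm C_i}$, the control $\mathrm C_{N+1}$ is not bought, and $\mathrm P$ loses $2H'\delta_+$. Item 3 is preserved because

$$2H'\delta_+\le\Lambda\delta_{\mathrm C_{N+1}},\qquad\Lambda\delta_{\mathrm C_{i+1}}\le(\Lambda-1)\delta_{\mathrm C_i},\qquad\delta_{\mathrm C_1}\le\delta+2 .$$

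Thus $k+\Lambda$ encodes the next configuration. If $\nu\notin S$, this continues forever, all amplitudes tend to zero, and consensus is reached.

*After halting: $\mathrm Z$ overtakes the controls.* Let $k$ encode a halting configuration. Call the controls and registers *minor*, and let $u_*=|u_{\mathrm C_{N+1}}|$, their largest amplitude. By (7), $\mathrm Z$ is bought at time $k$. Then $\mathrm P$ is bought $H'-1$ times, and $k+H'$ is again a slot with $t=0$.

In this period $\mathrm Z$ loses $H'\delta_-$, the pacemaker loses $H'\delta_+$, and each minor block $i$ loses $H'\delta_i>H'\delta_+$. So the registers fall relative to $\mathrm Z$ and to the controls, $u_*$ remains the largest minor amplitude, and $|u_{\rm P}|\ge\Gamma^6u_*$ persists. By Lemma 6, the period repeats as long as $\mathrm P$ dominates $\mathrm Z$.

The ratio $|u_{\rm Z}|/u_*$ starts below 1, and each period multiplies it by a fixed factor in $(1,\Gamma]$. It therefore lies in $[\Gamma^3,\Gamma^4]$ at some slot, and $\mathrm P$ dominates $\mathrm Z$ until then. Let $k_1$ be the start of the game in which that slot is applied. At time $k_1$ the state is admissible, $|u_{\rm Z}|\ge\Gamma^2u_*$, and the surplus is $t_1=(h-H)\Delta\le(H'-1)\Delta$.

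*After halting: $\mathrm Z$ overtakes the pacemaker.* Consider a game that starts in an admissible state in which $\mathrm Z$ dominates all minor blocks. We claim that every step of an optimal plan buys $\mathrm P$ or $\mathrm Z$.

Suppose step $\alpha$ buys neither. Delete all minor purchases and add $\mathrm Z$ at step $\alpha$. If a later step buys both $\mathrm P$ and $\mathrm Z$, delete $\mathrm Z$ from the first such step $\alpha'$.

The new plan is feasible. After step $\alpha$ its surplus is at least $(H'-1)\Delta\ge(h-1)\Delta$. This covers all later steps before $\alpha'$, or all later steps if there is no $\alpha'$, since each costs at most $R+\Delta$. From $\alpha'$ on, the cumulative cost is at most the original one. By (D) the new plan is strictly better, which proves the claim.

Now suppose that each of the first $s\ge1$ steps from $k_1$ is clean and buys $\mathrm P$ or $\mathrm Z$. Let $s'$ of them miss $\mathrm P$. The energy constraint gives $(s-s')\Delta-s'(H'-1)\Delta\le t_1$, so $s'\ge s/H'-1$. Hence

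$$\mathrm Z\text{ loses at most }s\delta_-+\delta+2,\qquad \mathrm P\text{ loses at least }s\delta_+-H'\delta_+. \tag{8}$$

The minor purchases have total price at most $t_1+sH'\Delta\le2sH'\Delta$, and each has price at least $R/2$. There are thus at most $s/(\delta+1)$ of them, and

$$\text{each minor block }i\text{ loses at least }s(\delta_i-1)\ge s\delta_+. \tag{9}$$

Each register loses at least $s\delta$, which is more than any control can lose. So the state remains admissible. Since $\theta^{\delta+2}\ge1/\Gamma$, (8) and (9) show that $\mathrm Z$ still dominates the minor blocks. By induction over the games, (8) and (9) hold for all $s$.

As $\delta_-<\delta_+$, we obtain $u_i/u_{\rm Z}\to0$ for every $i\neq\mathrm Z$. Lemma 3 eventually applies with $\bar x=u_{\rm Z}f_{\rm Z}$, $K=\mathcal E_{\rm Z}$ and $\gamma=|u_{\rm Z}|$. So consensus is prevented.

Completeness follows from Proposition 4. $\square$

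In simulations, consensus is usually inferred from a small value of $z_k$. The theorem shows that this test has no computable tolerance that is always correct.

**Corollary 8.** *For each $h$ and $T$ there is a fixed game with $b=0$ for which no computable positive rational function $\varphi(x_0)$ satisfies $\lim_kz_k\ge\varphi(x_0)$ whenever consensus fails.*

**PROOF.** Otherwise consensus could be certified by waiting for $z_k<\varphi(x_0)$. The complement of the set $S$ in Theorem 7 would then be recursively enumerable, which is false for undecidable $S$. $\square$

## 5 Consensus and Clustering Analysis with Network Effect

Let $a,b>0$ and $h=T=1$. The attacker may now give up a long-standing separation of agents in order to detach a larger group for one step. We use this to encode events that occur infinitely often.

Fix a machine from (M2) and an integer $p\ge2$. In this section, put $\Delta=p+2$ and $m=5\Delta N$. Choose a large integer $R$, then an integer $s>2R+1$, and then a much larger integer $n_0$. The network has four kinds of parts.

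- The *hub* is a clique on $n_0$ agents.
- There are $p$ *leaves*, all attached to one hub agent with weight $1/(4p)$.
- There are $N$ *registers*. Each is a complete bipartite graph $K_{m,m}$ whose agents are joined to all hub agents. Let $f_i$ be $+1$ and $-1$ on the two sides of register $i$, and zero elsewhere.
- The *islands* are the cliques in the table below. All edges leaving an island start at one of its agents, the *gate*. Their number is the *price* of the island.

| Island | Price | Size |
|---|---|---|
| $\mathrm S_j$, $1\le j\le N$ | $R-j\Delta-p$ | $s$ |
| $\mathrm C_{j,\sigma}$, $j<N$, $\sigma\in\{0,1\}$ | $R+j\Delta+\sigma-p$ | $s+2j+\sigma$ |
| $\mathrm C_{N,\sigma}$, $\sigma\in\{0,1\}$ | $R+N\Delta+\sigma$ | $s+2N+p+2\sigma$ |

The gate of $\mathrm S_j$ is joined to every agent of register $j$, with weight $(1-\theta)/2$. The gate of $\mathrm C_{j,\sigma}$ is joined to every agent of every register $i$, with weight

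$$(1-\theta^{g})/2,\qquad g=8+M_i^{j,\sigma}-[i=j]\ \ge 1. \tag{10}$$

Each gate is also joined to as many hub agents as its price requires.

The edges inside register $i$ have weight $(3/4-\eta_i/2)/m$, where $\eta_i$ is the total weight of the other edges at one of its agents. All remaining edges have weight $1-\theta$. We choose a rational $\theta\in(1/2,1)$ so close to 1 that all weights are positive, all weight sums are below 1, and every edge at a register has weight at most $1/m$.

We consider states that equal $\sum_iu_if_i$ on the registers, vanish on the hub and the islands, and sum to zero over the leaves. This form is preserved when the attacker cuts off one island together with all leaves or with none. Such a step has the following effects.

- The coefficient $u_i$ is multiplied by $-\theta^g/2$. Here $g=[i=j]$ for $\mathrm S_j$, and $g$ is given by (10) for $\mathrm C_{j,\sigma}$.
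- The leaf states are unchanged if the leaves are cut off, and are multiplied by $1-1/(4p)$ otherwise.

**Lemma 9.** *Let the state have the above form, with $an\|x\|^2<b$. Let $E$ be the integer part of the attacker's available energy.*

*(a) If $E=R$, the attacker cuts off all leaves and an island $\mathrm S_j$ for which $|u_j|$ is smallest.*

*(b) If $E=R+j\Delta+\sigma$ with $1\le j<N$, it cuts off all leaves and $\mathrm C_{j,\sigma}$.*

*(c) If $E=R+N\Delta+\sigma$, it cuts off $\mathrm C_{N,\sigma}$ and no leaf.*

*In each case no other edge is attacked.*

**PROOF.** By Lemma 1, only strong attacks occur. Since $0\le az_k<b$ and $c$ takes integer values, the attacker first minimizes $c$ and then maximizes $z_k$.

For large $R$ we have $E\le2R$, and two islands are unaffordable. The attacker cannot split a clique or separate a register agent from the hub. So it detaches at most one island and some leaves. For large $n_0$, detaching more agents always gives a smaller $c$.

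In case (b), no $\mathrm C_{j',\sigma'}$ with $j'>j$ is affordable. The stated choice costs exactly $E$ and detaches the maximum number $s+2j+\sigma+p$ of agents. The only other choice that does so occurs for $\sigma=0$, and consists of $\mathrm C_{j,1}$ and $p-1$ leaves. It gives a larger $c$, since $(s+2j+1)^2+p-1>(s+2j)^2+p$.

In case (c), the stated choice costs $E$ and detaches $s+2N+p+2\sigma$ agents. For $\sigma=1$, the island $\mathrm C_{N,0}$ with one leaf detaches one agent fewer. Every other choice detaches at most $s+2N+p-1$ agents, apart from $\mathrm C_{N,0}$ alone when $\sigma=1$, which is also worse.

In case (a), only the islands $\mathrm S_j$ are affordable. An attack minimizing $c$ has the form $F\cup D$, where $F$ cuts off some $\mathrm S_j$ and all leaves, and $D$ consists of at most $N\Delta$ further edges.

Put $x'=W_Fx$. Each $e\in D$ with $d_e(x)\ne0$ meets exactly one register. For such an edge, $a_e\le1/m$ and $d_e(x')d_e(x)\le-d_e(x)^2/4$. We have $W_{F\cup D}x=x'+L_Dx$, so the Cauchy–Schwarz inequality gives

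$$\|W_{F\cup D}x\|^2-\|x'\|^2\le\Big(-\frac12+\frac{2N\Delta}{m}\Big)\sum_{e\in D}a_ed_e(x)^2\le0 .$$

By the tie-break, $D=\emptyset$. Finally, $\|x'\|^2$ equals a quantity independent of $j$ minus $m(1-\theta^2)u_j^2/2$. $\square$

**Theorem 10.** *Let $a,b>0$ be rational, $h=T=1$ and $p\ge2$, and let $S\subseteq\mathbb N$ be in $\Pi_2$. There are a graph with rational weights, a rational initial state and an integer $R$ with $\Theta_R=p+2$ such that the following holds. If the defender is well supplied and*

$$\kappa^{\rm A}=\rho^{\rm A}=R+\frac1{2\nu},\qquad\nu\in\mathbb N,$$

*then the agents reach consensus if $\nu\in S$, and form exactly $p+1$ clusters otherwise. Hence reaching consensus in this setting is $\Pi_2$-complete.*

**PROOF.** We use the network above. Deleting $R$ edges can detach one island and all leaves, and nothing more. So $\Theta_R=p+2$.

Let $\ell$ belong to the initial configuration of the machine, and take $u_i=\theta^{\ell_i}$. Give the leaves distinct nonzero rational states with sum zero. Scale the state so that $an\|x_0\|^2<b$. This inequality then holds at all times.

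Let $\sigma_r=[\nu\text{ divides }r]$. We claim that at time $2r-2$ the available energy is

$$R+\Big\{\frac{r-1}{\nu}\Big\}+\frac1{2\nu},$$

and that $|u_i|$ is proportional to $\theta^{\ell_i}$, where $\ell$ belongs to the configuration before move $r$. This holds for $r=1$.

Assume the claim for $r$. The integer part of the energy is $R$, and the smallest $|u_j|$ corresponds to the largest $\ell_j$. By Lemmas 2 and 9(a), the attacker cuts off the leaves and $\mathrm S_j$, where $j$ is the branch taken by the machine.

At the next step the energy is $R+j\Delta+\{(r-1)/\nu\}+1/\nu$, whose integer part is $R+j\Delta+\sigma_r$. By Lemma 9(b) and (c), the attacker cuts off $\mathrm C_{j,\sigma_r}$ and spends this integer part, leaving $\{r/\nu\}$. Over the two steps, $|u_i|$ is multiplied by $\theta^{8+M_i^{j,\sigma_r}}/4$. This proves the claim for $r+1$.

All states other than those of the leaves tend to zero. The leaf states are multiplied by $1-1/(4p)$ each time the machine takes branch $N$, and are otherwise unchanged. By (M2), they tend to zero if $\nu\in S$. Otherwise they settle at $p$ distinct nonzero values.

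Membership in $\Pi_2$ was noted in Section 3. $\square$

**Corollary 11.** *Let $a,b>0$ be rational, let $h=T=1$, and let the defender be well supplied.*

*(i) No recursively enumerable list of decidable sufficient conditions for consensus covers all instances that reach it. The same is true for preventing consensus.*

*(ii) For each $p\ge2$ there is a fixed network on which it is undecidable whether the number of clusters is $1$ or $\Theta_{\lfloor\rho^{\rm A}\rfloor}-1=p+1$. In particular, no algorithm approximates the number of clusters within a constant factor.*

**PROOF.** Take a $\Pi_2$-complete set $S$ in Theorem 10. A list as in (i) would make $S$ or its complement recursively enumerable. An algorithm as in (ii) would decide $S$, where for the approximation claim we take $p$ large. $\square$

**Remark 12.** Taking $S$ to be the even numbers shows that the attacker's success is not monotone in its energy supply. On one network with one initial state, the outcome alternates infinitely often as $\rho^{\rm A}$ decreases to $R$.

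## 6 Conclusion

We have shown that the gap between the conditions of [9] cannot be closed by a computable criterion, even against a well-supplied defender. Without network effect, preventing consensus is exactly as hard to recognize as halting, for every horizon length and game period. With network effect and a one-step horizon, reaching consensus is $\Pi_2$-complete, and the number of clusters cannot be approximated within a constant factor.

Our networks are large, their weights are nonuniform, and their initial states have exact symmetries. The results therefore leave room for exact criteria on special graphs, for uniform weights, and for generic initial states. We have not determined whether Theorem 10 extends to $h>1$, or whether varying the recharge rate alone gives undecidability when $b=0$.
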